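# Exact Maximum Likelihood Recovery of Overlapping Unit Spike Trains with Convex Pulse Autocorrelation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recording of a neuron contains one pulse per spike, plus noise. When the pulses overlap, finding the most likely spike train is an integer quadratic program, which is usually relaxed or approximated. We prove that, for white Gaussian noise, a single linear program solves it exactly. We assume that the spikes share a known amplitude and that the autocorrelation of the known pulse is convex from the refractory period $\Delta$ onward. There is no condition on the noise level, the firing rate, or the number of pulses that overlap. Exponential decays qualify for every $\Delta$, and Gaussian pulses qualify once $\Delta$ is $\sqrt2$ standard deviations. The program also accepts Poisson and log-concave renewal priors. In particular, it computes the maximum a posteriori estimate in the first-order Poisson model of calcium imaging, which has been treated as intractable.**

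**For $\Delta\ge2$, neither hypothesis can be dropped unless P = NP. The problem is NP-hard if convexity may fail at one prescribed lag beyond $\Delta$, or if the amplitudes are arbitrary real numbers. Within model-based Compressive Sensing, the program stably recovers the waveform of any refractory train of exactly $K$ such pulses in $N$ time slots from $O(K\log(2+(N+\Delta)/K-\Delta))$ random measurements.**

## I. Introduction

A neuron is rarely observed as a sequence of isolated impulses. Each action potential leaves a *pulse* in the recording, and in calcium imaging this pulse can outlast many subsequent spikes. The data have the form $z=Ax+n$, where $x_t$ counts the spikes in slot $t$, the columns of $A$ are shifted pulses, and $n$ is noise. Action potentials are all-or-none events, so we take $x$ to be integer valued. For white Gaussian noise, the maximum likelihood (ML) estimate solves

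$$\min_{x\in\mathcal X}\ \|z-Ax\|_2^2, \tag{1}$$

where $\mathcal X$ is the set of permitted trains.

Hegde, Duarte and Cevher [1] studied trains whose spikes are at least $\Delta$ slots apart. They showed that for $A=I$ the best approximation by such a train, even with free amplitudes, is given by a totally unimodular linear program (LP). This supplied the approximation step required by model-based Compressive Sensing (CS) [2]. Their argument uses the fact that distinct spikes are orthogonal, so that the objective is linear in the support.

Overlap destroys this linearity, since every pair of overlapping pulses contributes a term to (1). For general $A$ the problem is NP-hard [3]. The Viterbi algorithm [4] takes time exponential in the number of pulses that can overlap. Minimum cuts apply directly when all correlations between pulses are nonpositive [5], but here they are positive. Vogelstein et al. [6] posed the maximum a posteriori (MAP) version of (1) for exponential pulses, judged it intractable, and replaced it by a convex relaxation that is now widely used.

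We show that the LP of [1] extends to arbitrarily heavy overlap when the correlations between pulses are convex beyond the refractory period. For spikes of a common known amplitude, we obtain the following results.

1. One LP, followed by integrate-and-fire rounding, solves (1) for every $z$ (Theorem 1).
2. The same holds for MAP estimation under Poisson or log-concave renewal statistics (Theorem 2). This covers the problem of [6], and it brings in the hazard function that [1] sets aside.
3. The LP is an exact projection for a highly coherent dictionary. It therefore yields model-based CS recovery of overlapping pulses (Theorem 3).
4. For $\Delta\ge2$, allowing a single nonconvex lag beyond $\Delta$ makes the problem NP-hard. So does allowing free real amplitudes (Theorem 4).

The positive results come from one observation. The quadratic part of (1) is a weighted sum of squared spike counts over windows of time. Convexity makes the weights of long windows nonnegative. Short windows may have negative weights, but refractoriness limits each of them to one spike, so their squared counts are linear.

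Section II collects the tools and reviews earlier work. Section III develops the model and the algorithms, Section IV proves the hardness results, and Section V discusses their scope.

## II. Background

### A. Spike trains and window counts

A *window* is a set of consecutive slots $I=[s,t]\subseteq\{1,\ldots,N\}$. Its length is $|I|=t-s+1$ and its *count* is $x(I)=\sum_{i\in I}x_i$. For integers $K\ge1$ and $\Delta\ge0$, let

$$\mathcal X_{K,\Delta}=\{x\in\mathbb Z_{\ge0}^N:\ x([1,N])=K,\ \ x(I)\le1\text{ whenever }|I|\le\Delta\}.$$

We assume throughout that $N\ge2$ and that this set is nonempty. For $\Delta\ge1$ it consists of the binary trains with $K$ spikes at least $\Delta$ apart. For $\Delta=0$ a slot may hold several spikes, as happens when the frame rate is low.

The *cumulative counts* are $c_0=0$ and $c_t=x([1,t])$. Every window count is a difference, $x([s,t])=c_t-c_{s-1}$. For a sequence $R$, we write $\nabla^2R(u)=R(u-1)-2R(u)+R(u+1)$.

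### B. A brief review of convex difference costs

Let $c_0=0$ and let $c_1,\ldots,c_n$ be integer variables. A *convex difference cost* is a function

$$E(c)=\sum_{(a,b)}\varphi_{ab}(c_b-c_a),$$

where each $\varphi_{ab}$ is a convex sequence on a finite interval of integers and is $+\infty$ elsewhere. Let $\bar E$ be the function on $\mathbb R^n$ obtained by interpolating each $\varphi_{ab}$ linearly. Minimizing $\bar E$ is an LP. The following form of total unimodularity is classical [7]; we include its proof.

*Lemma 1:* If $c^*$ minimizes $\bar E$ and $\bar E(c^*)<\infty$, then $\lfloor c^*\rfloor$ minimizes $E$.

*Proof:* Draw $\theta$ uniformly from $[0,1)$ and set $c_a^\theta=\lfloor c_a^*+\theta\rfloor$, so that $c_0^\theta=0$. The integer $c_b^\theta-c_a^\theta$ has mean $c_b^*-c_a^*$ and differs from this mean by less than one. Hence the mean of $E(c^\theta)$ is $\bar E(c^*)$. Since $E(c^\theta)=\bar E(c^\theta)\ge\bar E(c^*)$, equality holds almost surely. Finally, $c^\theta=\lfloor c^*\rfloor$ with positive probability. □

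A general LP solver is not needed. If $E$ has $m$ terms and the variables lie in $\{0,\ldots,K\}$, the network flow algorithm of Ahuja, Hochbaum and Orlin [8] minimizes it with $O(nm\log n\log(nK))$ arithmetic operations and function evaluations.

### C. Earlier work on overlapping pulses

The projection of [1] has been accelerated by dynamic programming [9] and by Lagrangian methods [10], in both cases for orthogonal spikes. The recovery theory for pulse streams in [11] concerns disjoint pulses. General guarantees for coherent dictionaries and arbitrary models assume access to an optimal or nearly optimal projection [12, 13], which is the difficulty addressed here.

For calcium imaging, Jewell and Witten [14] solve an $\ell_0$-penalized problem exactly. Their spikes have free amplitudes and their pulse is a single exponential, so the trace restarts at each spike. With all-or-none spikes there is no such restart. Deneux et al. [15] approximate the all-or-none problem by dynamic programming over a discretized calcium level, which requires a low-dimensional state. To our knowledge, no exact polynomial-time algorithm was known for the problem of [6].

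Our method has several antecedents. Writing a convex autocorrelation as a mixture of triangles is Pólya's idea [16]. For $\Delta=0$ and full column rank, our condition says that $A$ generates a lattice of Voronoi's first kind, and the unconstrained closest point problem is polynomial for such lattices [17]. Hubbard [18] found the ground states of convex repulsive particles on a line in the absence of a data term. Ishikawa [19] reduced convex interactions between ordered labels to a minimum cut, and Li et al. [20] used cuts to find coupled, separated surfaces in images.

Our contribution is to represent the likelihood and the prior of a refractory spike train as a single convex difference cost, and to show that the conditions for this representation mark a boundary of tractability.

## III. A Model for Overlapping Spike Trains

Following [1], we assemble a model, a sampling bound and an approximation algorithm.

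### A. Ingredient 1: the model

Let $G=A^\top A$, extended by $G_{0,t}=G_{s,N+1}=0$. Assign to the window $I=[s,t]$ the weight

$$w_I=G_{s,t}-G_{s-1,t}-G_{s,t+1}+G_{s-1,t+1}. \tag{2}$$

*Definition 1:* The matrix $A$ is *$\Delta$-admissible* if $w_I\ge0$ whenever $|I|>\Delta$. The associated signal model is $\{Ax:x\in\mathcal X_{K,\Delta}\}$.

Problem (1) depends only on $G$ and $A^\top z$, so the columns of $A$ may also be functions in $L^2(\mathbb R)$. Stacking admissible matrices, as with several electrodes, preserves admissibility.

*Lemma 2:* The matrix $A$ is $\Delta$-admissible in each of the following cases.

(a) $G_{s,t}=R(|t-s|)$, where the autocorrelation $R$ tends to zero and $\nabla^2R(u)\ge0$ for all $u>\Delta$.

(b) $A_{j,t}=h(j-t)$ for $1\le j\le N'$, with $N'\ge N$. Here $h$ is nonnegative, vanishes at negative times, and is nonincreasing and convex on $\{\Delta,\Delta+1,\ldots\}$.

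*Proof:* (a) For $u>\Delta$, the differences $R(u-1)-R(u)$ are nonincreasing and tend to zero, so they are nonnegative. It follows that $R(u)\ge0$ for $u\ge\Delta$. A window of length $u>\Delta$ has weight $\nabla^2R(u)$, $R(u-1)-R(u)$ or $R(u-1)$, according as it touches neither end of $[1,N]$, one end, or both.

(b) Let $t-s\ge\Delta$. Put $f(u)=h(u)-h(u+1)$ if $s>1$, and $f=h$ if $s=1$. In both cases $f$ is nonnegative and nonincreasing from $\Delta$ onward, and

$$G_{s,t}-G_{s-1,t}=\sum_{k=0}^{N'-t}h(k)\,f(k+t-s)\ge0.$$

For $t=N$ this expression is $w_I$. For $t<N$, replacing $t$ by $t+1$ removes one term and does not increase the others. The decrease is $w_I$. □

Part (b) covers exponential decays, their positive mixtures, and power laws $(1+t)^{-\alpha}$ with $\alpha>0$, all with $\Delta=0$. It also allows an arbitrary nonnegative waveform during the refractory period.

Part (a) covers the Gaussian pulse $e^{-t^2/2\tau^2}$ in $L^2(\mathbb R)$ for $\Delta\ge\sqrt2\,\tau$, since $R(u)\propto e^{-u^2/4\tau^2}$. At that separation, two pulses merge into a single peak. It also covers the Cauchy pulse $(1+t^2/\tau^2)^{-1}$ for $\Delta\ge2\tau/\sqrt3$, since $R(u)\propto(1+u^2/4\tau^2)^{-1}$.

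### B. Ingredient 2: the sampling bound

The gap-counting argument of [1] gives

$$m_K:=|\mathcal X_{K,\Delta}|=\binom{N-(K-1)(\Delta-1)}{K},$$

and this formula also holds for $\Delta=0$. It matters here that the trains have exactly $K$ spikes. Near the packing limit, trains with fewer spikes are far more numerous.

*Lemma 3:* Let $\Phi$ have $M$ rows, and let the entries of $\sqrt M\,\Phi$ be i.i.d. subgaussian with mean zero and variance one. There is a constant $C$, depending only on their law, with the following property. If $0<\delta<1$, $r>0$ and

$$M\ge C\delta^{-2}\Big(K\log\big(2+\tfrac{N+\Delta}{K}-\Delta\big)+r\Big),$$

then with probability at least $1-e^{-r}$, all $x,x'\in\mathcal X_{K,\Delta}$ satisfy

$$\big|\,\|\Phi A(x-x')\|_2^2-\|A(x-x')\|_2^2\,\big|\le\delta\|A(x-x')\|_2^2. \tag{3}$$

*Proof:* For a fixed pair, (3) fails with probability at most $2e^{-c\delta^2M}$, by Bernstein's inequality for subexponential variables. Take a union bound over the $m_K^2$ pairs and use $\binom nK\le(en/K)^K$. □

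### C. Ingredient 3: the approximation algorithm

Let $q$ be the piecewise linear interpolation of the squares on $[0,K]$:

$$q(r)=\max_{j=0,\ldots,K-1}\{(2j+1)r-j(j+1)\}.$$

Given $z$, put $b=A^\top z$ and consider the following LP in $x\in\mathbb R^N$:

$$\begin{aligned}
\text{minimize}\quad&-2b^\top x+\sum_{|I|\le\Delta}w_I\,x(I)+\sum_{|I|>\Delta}w_I\,q(x(I))\\
\text{subject to}\quad&x\ge0,\quad x([1,N])=K,\quad x(I)\le1\ \text{ for }|I|\le\Delta.
\end{aligned} \tag{4}$$

For $A=I$ and $\Delta\ge1$ the last sum vanishes, and (4) has the form of the program in [1].

*Theorem 1:* Let $A$ be $\Delta$-admissible, let $z$ be arbitrary, and let $x^*$ be any solution of (4), with cumulative counts $c^*$. Then

$$\widehat x_t=\lfloor c_t^*\rfloor-\lfloor c_{t-1}^*\rfloor \tag{5}$$

minimizes $\|z-Ax\|_2$ over $\mathcal X_{K,\Delta}$. A minimizer can be computed with $O(N^3\log^2(NK))$ arithmetic operations from $G$ and $b$.

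*Proof:* For $i\le j$, the weights (2) telescope in both indices:

$$\sum_{s=1}^{i}\sum_{t=j}^{N}w_{[s,t]}=G_{i,j}.$$

The left side is the total weight of the windows that contain both $i$ and $j$. Therefore, for every $x$,

$$\|z-Ax\|_2^2=\|z\|_2^2-2b^\top x+\sum_Iw_I\,x(I)^2.$$

If $x\in\mathcal X_{K,\Delta}$ and $|I|\le\Delta$, then $x(I)\in\{0,1\}$ and so $x(I)^2=x(I)$. On $\mathcal X_{K,\Delta}$ we thus have

$$\|z-Ax\|_2^2-\|z\|_2^2=-2b^\top x+\sum_{|I|\le\Delta}w_I\,x(I)+\sum_{|I|>\Delta}w_I\,x(I)^2. \tag{6}$$

Each term on the right depends on one window count. The terms in the first two groups are linear, and those in the last group are convex by admissibility.

The constraints defining $\mathcal X_{K,\Delta}$ confine each window count to an interval of integers. This interval is $\{K\}$ for $[1,N]$, $\{0,1\}$ for the other windows of length at most $\Delta$, and $\{0,\ldots,K\}$ for the rest. Hence (6), with these constraints, is a convex difference cost in the cumulative counts, and its interpolation is (4). Lemma 1 gives (5). The cost has $N$ variables and $O(N^2)$ terms, so [8] gives the operation count. □

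Rule (5) is an integrate-and-fire neuron: it accumulates $x^*$ and emits a spike whenever the total reaches a new integer. We denote the resulting minimizer by $\mathbb M(z)$.

The theorem also applies to spike times off the grid. Suppose that $h\in L^2(\mathbb R)$ has an autocorrelation that is convex on $[\Delta,\infty)$, for a real $\Delta>0$. Rounding all spike times down to a grid of step $\eta=\Delta/m$ preserves their separation. The grid solution therefore comes within $K\sup_{0\le\tau\le\eta}\|h-h(\cdot-\tau)\|_2$ of the globally smallest residual over real spike times in the observation interval.

### D. Incorporating the firing statistics

The prior has the same structure as the likelihood. In particular, the law of the gaps between spikes can be expressed by counting silent windows.

*Theorem 2:* Let $A$ be $\Delta$-admissible and let $z=Ax+n$, with $n\sim\mathcal N(0,\sigma^2I)$ independent of $x$. Suppose that one of the following holds.

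(a) $\Delta=0$, and the $x_t$ are independent with positive log-concave mass functions on $\mathbb Z_{\ge0}$.

(b) $\Delta\ge1$, and $x$ is a segment of a stationary renewal process. Its interval distribution $p$ vanishes below $\Delta$ and is positive and log-concave on $\{\Delta,\Delta+1,\ldots\}$.

Then the MAP estimate among trains with at most $K$ spikes can be computed exactly with $O(N^3\log^2(NK))$ arithmetic operations and function evaluations.

*Proof:* We must minimize $\|z-Ax\|_2^2/2\sigma^2-\ln P(x)$. The empty train can be evaluated separately, so we impose $1\le x([1,N])\le K$. Identity (6) still holds. By the proof of Theorem 1, it suffices to write $-\ln P(x)$ as a sum of convex functions of window counts. In case (a) it already has this form.

In case (b), let $\mu$ be the mean interval and let $\bar F(m)=\sum_{j>m}p(j)$. A train with $k\ge1$ spikes has silent runs of lengths $m_0,\ldots,m_k$, and

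$$P(x)=\mu^{-1}\,\bar F(m_0)\,\bar F(m_k)\prod_{j=1}^{k-1}p(m_j+1).$$

Define $V(m)=\ln\big(p(\Delta)/p(m+1)\big)$ for $m\ge\Delta-1$, and $V(m)=0$ for smaller $m$. Define $U(m)=-\ln\bar F(m)-V(m)$. Then $V(-1)=V(0)=U(0)=0$, and

$$-\ln P(x)=\ln\mu-(k-1)\ln p(\Delta)+\sum_{j=0}^kV(m_j)+U(m_0)+U(m_k). \tag{7}$$

The term involving $k-1$ is linear in $x([1,N])$. For the remaining terms we use

$$V(m)=\sum_{u=1}^m(m-u+1)\,\nabla^2V(u-1),\qquad U(m)=\sum_{u=1}^m\big(U(u)-U(u-1)\big).$$

A silent run of length $m$ contains $m-u+1$ windows of length $u$. If the run lies at an end of the record, exactly one of these windows touches that end. The indicator that $I$ is silent is $(1-x(I))_+$. The last three terms of (7) therefore equal

$$\sum_{I\ne[1,N]}v_I\,(1-x(I))_+,$$

where, with $u=|I|$, the weight $v_I$ is $\nabla^2V(u-1)$, increased by $U(u)-U(u-1)$ if $I$ touches an end.

For $u\le\Delta$, we have $(1-x(I))_+=1-x(I)$, which is linear. For $u>\Delta$, it suffices to show that $v_I\ge0$. Log-concavity gives

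$$\nabla^2V(u-1)=\ln\frac{p(u)^2}{p(u-1)p(u+1)}\ge0.$$

It also gives $p(j+1)\le p(j)\,p(u+1)/p(u)$ for $j\ge u$. Summing over these $j$, we obtain

$$U(u)-U(u-1)=\ln\frac{\bar F(u-1)\,p(u+1)}{\bar F(u)\,p(u)}\ge0.$$

This proves the claim. □

Case (a), with Poisson counts and $h(t)=\gamma^t$ for $0<\gamma<1$, is the problem of [6] with known parameters. The dependence on the cap $K$ is only logarithmic. Case (b) includes the discrete Poisson neuron with absolute refractoriness, for which $p$ is a shifted geometric law.

The method also couples any number of neurons or trials, although the state space of a trellis grows exponentially with that number. Write $t_1^j\le\cdots\le t_K^j$ for the spike times of a train $x^j$.

*Corollary 1:* Let $A_1,\ldots,A_J$ be $\Delta$-admissible and let $\lambda_{ij}\ge0$. Then

$$\sum_j\|z_j-A_jx^j\|_2^2+\sum_{i<j}\lambda_{ij}\sum_{k=1}^K|t_k^i-t_k^j|$$

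can be minimized exactly over $\mathcal X_{K,\Delta}^J$ with a number of operations polynomial in $N$, $J$ and $\log K$.

*Proof:* The inner sum is the area between two cumulative count curves, $\sum_t|c_t^i-c_t^j|$. By (6), the whole objective is a convex difference cost. □

### E. Model-based recovery

We now observe only $y=\Phi Ax+n$. The following procedure is the projected Landweber iteration of [13], with Theorem 1 supplying the projection.

**Algorithm 1** Recovery of overlapping spike trains

Inputs: $\Phi$, $A$, $y$, and any $\widehat x_0\in\mathcal X_{K,\Delta}$
**for** $i=1,2,\ldots$ **do**
1. $z\leftarrow A\widehat x_{i-1}+\Phi^\top(y-\Phi A\widehat x_{i-1})$ {take a gradient step on the waveform}
2. $\widehat x_i\leftarrow\mathbb M(z)$ {deconvolve exactly}

**end for**

*Theorem 3:* Let $A$ be $\Delta$-admissible and let $\Phi$ satisfy (3) with $\delta\le1/15$. For every $x\in\mathcal X_{K,\Delta}$ and every $n$,

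$$\|A(\widehat x_i-x)\|_2\le2^{-i}\|A(\widehat x_0-x)\|_2+6\|n\|_2.$$

*Proof:* Put $e=A(\widehat x_i-x)$ and $e'=A(\widehat x_{i-1}-x)$. In iteration $i$,

$$z-Ax=(I-\Phi^\top\Phi)e'+\Phi^\top n.$$

Since $A\widehat x_i$ is at least as close to $z$ as $Ax$ is, we have $\|e\|_2^2\le2\langle e,z-Ax\rangle$.

Let $D(v)=\|v\|_2^2-\|\Phi v\|_2^2$. Each of $e$, $e'$ and $e-e'$ is a difference of two model signals, so (3) gives

$$2\langle e,(I-\Phi^\top\Phi)e'\rangle=D(e)+D(e')-D(e-e')\le3\delta\big(\|e\|_2^2+\|e'\|_2^2\big).$$

Also $2\langle\Phi e,n\rangle\le2\sqrt{1+\delta}\,\|e\|_2\|n\|_2$. With $\delta\le1/15$, these bounds combine to

$$\|e\|_2^2\le\tfrac14\|e'\|_2^2+3\|e\|_2\|n\|_2.$$

Hence $\|e\|_2\le\frac12\|e'\|_2+3\|n\|_2$, and the theorem follows by induction. □

The constants do not depend on the coherence or conditioning of $A$. Once the bound falls below $\min_{x'\ne x}\|A(x'-x)\|_2$, every spike time is exact.

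## IV. Limits of Tractability

In this section, $A$ is the full convolution matrix of a finitely supported integer pulse $h$, which is part of the input. Thus $G_{s,t}=R(|t-s|)$, where $R(u)=\sum_rh(r)h(r+u)$.

*Theorem 4:* Fix an integer $\Delta\ge2$.

(i) For every fixed $u_0>\Delta$, minimizing $\|z-Ax\|_2$ over $\mathcal X_{K,\Delta}$ is NP-hard, even if $\nabla^2R(u)\ge0$ for all $u\ge1$ other than $u_0$.

(ii) Minimizing $\|z-Ax\|_2$ over real vectors with at most $K$ nonzero entries, at least $\Delta$ apart, is NP-hard, even if $\nabla^2R(u)\ge0$ for all $u\ge1$.

For $u_0=\Delta+1$, the pulses in (i) are $(\Delta+1)$-admissible. On this class of pulses, one slot of refractoriness separates polynomial time from NP-hardness.

*Proof:* We reduce from maximum independent set. Each spike will encode a bit by choosing between two adjacent slots. Put $d=u_0$ in case (i) and $d=\Delta$ in case (ii).

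*Step 1: the sites.* Number the vertices and edges of the given graph together as objects $1,\ldots,L$, and let $a_i=i+2Li^2$. For $i<j$, the difference

$$a_j-a_i=(j-i)\big(1+2L(i+j)\big)$$

determines $j-i$ through its residue modulo $2L$. It therefore determines $i$ and $j$.

Give object $i$ a *site* at position $3da_i$. If the object is an edge, give it a second site at $3da_i+d$. Let $p_1<\cdots<p_K$ be the positions of all sites, and set $N=p_K+1$. Site $k$ consists of the slots $p_k$ and $p_k+1$.

The two sites of an edge are at distance $d$. Sites of distinct objects $i<j$ are at distance $3d(a_j-a_i)+o$ with $o\in\{-d,0,d\}$. Such a distance is at least $2d$ and determines $i$, $j$ and $o$. In particular, the distance between a vertex site and an edge site occurs for no other pair of sites.

For each edge $\{v,v'\}$, call its first site $e$ and its second site $e'$. *Link* $e$ to the site of $v$, and $e'$ to the site of $v'$. Let $\omega(u)=1$ if $u$ is the distance of a linked pair. In case (i), also let $\omega(d)=-1$. Let $\omega$ vanish elsewhere.

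Give each site the sign $\epsilon_k=1$, except that the second sites $e'$ have sign $-1$ in case (ii). Let $\chi\in\mathbb R^N$ equal $\epsilon_k$ on both slots of site $k$, and zero off the sites.

*Step 2: the pulse and the data.* With $B=K^2$, define

$$g(u)=\sum_{r=u+1}^N(r-u)\big(B\omega(r)+1\big),\qquad u\ge0.$$

Then $\nabla^2g(u)=B\omega(u)+1$ for $1\le u\le N$, and $g(u)=0$ for $u\ge N$. Take the causal pulse with $h(0)=\Lambda$ and $h(u)=g(u)$ for $u\ge1$, where the integer $\Lambda$ is chosen below. Its Gram matrix is

$$G=\Lambda^2I+\Lambda T+P.$$

Here $T$ has zero diagonal and off-diagonal entries $g(|t-s|)$. The positive semidefinite matrix $P$ has entries $\rho(|t-s|)$, where $\rho(u)=\sum_{r\ge1}g(r)g(r+u)$.

We use $b=\Lambda^2\chi+\Lambda\beta$. The vector $\beta$ is specified in Step 3; it is independent of $\Lambda$ and has polynomially bounded half-integer entries. The first $N$ rows of $A$ form an invertible triangular matrix, so a rational $z$ with $A^\top z=b$ can be found in polynomial time. Up to a constant, the squared residual is

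$$Q(x)=\Lambda^2\big(\|x\|_2^2-2\chi^\top x\big)+\Lambda\big(x^\top Tx-2\beta^\top x\big)+x^\top Px. \tag{8}$$

Let $\Gamma$ be a polynomially bounded integer that is at least $K$, $\|T\|$, $\|P\|$ and $\|\beta\|_2$, and set $\Lambda=20\Gamma^4$. For $2\le u\le N$ we have

$$\nabla^2R(u)\ge\Lambda(B\omega(u)+1)-4\Gamma,$$

which is positive unless $\omega(u)=-1$. Moreover, $\nabla^2R(1)\ge\Lambda^2-3\Lambda\Gamma-4\Gamma>0$, and $\nabla^2R(u)=0$ for $u>N$. The pulse thus has the convexity stated in the theorem.

*Step 3: one spike per site.* For $\xi\in\{0,1\}^K$, let $x^\xi$ have the value $\epsilon_k$ in slot $p_k+\xi_k$ for each $k$, and vanish elsewhere. In case (i), every $x^\xi$ respects the refractory period. In case (ii), it does so exactly when $\xi_e\le\xi_{e'}$ for every edge.

For $\tau\in\{-1,0,1\}$,

$$2g(u+\tau)=2g(u)+\tau\big(g(u+1)-g(u-1)\big)+\tau^2\,\nabla^2g(u).$$

Hence $(x^\xi)^\top Tx^\xi$ is an affine function of $\xi$ plus

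$$\sum_{k<l}\epsilon_k\epsilon_l\big(B\omega(p_l-p_k)+1\big)(\xi_k-\xi_l)^2.$$

By supporting $\beta$ on the slots $p_k+1$, we can make $-2\beta^\top x^\xi$ any linear function of $\xi$. We choose it so that the second bracket of (8) equals a constant plus

$$B\,F(\xi)+\sum_{k<l}\epsilon_k\epsilon_l(\xi_k-\xi_l)^2, \tag{9}$$

where $F(\xi)=-\sum_v\xi_v+\sum_eF_e(\xi)$, the sums run over vertices and edges, and

$$F_e(\xi)=\begin{cases}(\xi_v-\xi_e)^2+(\xi_{v'}-\xi_{e'})^2+2\xi_e\xi_{e'}&\text{in case (i)},\\[2pt](\xi_v-\xi_e)^2+1-(\xi_{v'}-\xi_{e'})^2&\text{in case (ii)}.\end{cases}$$

In case (i) we have used $2\xi_e\xi_{e'}=\xi_e+\xi_{e'}-(\xi_e-\xi_{e'})^2$.

In both cases, the minimum of $F_e$ over the permitted values of $(\xi_e,\xi_{e'})$ is $\xi_v\xi_{v'}$. The minimum of $F$ is therefore the minimum, over vertex sets, of the number of induced edges minus the number of vertices. Deleting one endpoint of each induced edge shows that this minimum is $-\alpha$, where $\alpha$ is the independence number.

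The last sum in (9) varies by at most $K(K-1)/2\le B-1$. Consequently, if a permitted $\xi$ does not minimize $F$, its value in (9) exceeds the smallest permitted value by at least one.

*Step 4: all other trains.* For a permitted support $S$, let $x_S$ be its indicator in case (i), and let $x_S=\chi|_S$ in case (ii).

In case (ii), optimizing the amplitudes on $S$ gains little. Indeed, $G\succeq\frac12\Lambda^2I$, and

$$\|(Gx_S-b)|_S\|_2=\|(\Lambda Tx_S+Px_S-\Lambda\beta)|_S\|_2\le3\Lambda\Gamma^2.$$

The minimum of $Q$ over vectors supported in $S$ thus lies between $Q(x_S)-18\Gamma^4$ and $Q(x_S)$.

In both cases, the first bracket of (8) at $x_S$ is an integer that is at least $-K$. It equals $-K$ exactly when $S$ consists of $K$ site slots. Since $\Delta\ge2$, this means one slot per site, so that $x_S=x^\xi$ for some $\xi$. The second bracket has magnitude at most $3\Gamma^2$, and the last term lies in $[0,\Gamma^2]$.

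Because $\Lambda^2>6\Lambda\Gamma^2+19\Gamma^4$, an optimal support is that of some $x^\xi$. Because $\Lambda>19\Gamma^4$, this $\xi$ minimizes $F$. An optimal spike train therefore reveals $\alpha=-F(\xi)$. □

## V. Discussion

Refractoriness entered structured sparsity as a way to reduce the number of permitted supports. The results above show that it also governs computation. For all-or-none spikes, it removes every nonconvexity of the autocorrelation at lags up to $\Delta$, and exact deconvolution becomes an LP if none remains. For fixed $\Delta\ge2$, suppose that convexity is waived on a fixed set of lags. Assuming P ≠ NP, the problem is solvable in polynomial time if and only if that set lies in $\{1,\ldots,\Delta\}$.

The algorithm requires a known pulse and amplitude. It does not cover calcium indicators whose rise time is long compared with the refractory period. Theorem 4 is a worst-case statement over pulses and data, so it leaves open the exact complexity of any particular nonadmissible pulse, such as a slowly rising double exponential. Its second part uses spikes of both signs, and we have not settled the case of free nonnegative amplitudes.
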